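\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bPr}{\mathsf{Pr}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vF}{\mathbf{F}}
\newcommand{\vl}{\boldsymbol{\gamma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{LP decoding and the comparison of symmetric channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the success of Linear Programming (LP) decoding on one channel guarantees its success on another. We work with binary-input symmetric channels which have finitely many outputs and finite Log-Likelihood Ratios (LLRs). We show that the guarantee holds for all LDPC codes, with punctured nodes allowed, if and only if the two LLR distributions are ordered, up to a scale factor, in the increasing concave order. Degradation does not imply this order: on every such channel other than a Binary Symmetric Channel (BSC) with erasures, there are unpunctured LDPC codes whose LP decoder succeeds from hard decisions and fails from the true LLRs. We also determine the worst-case loss for random regular codes of fixed design rate and check degree $d\to\infty$. Their LP threshold on the BSC is $(1+o(1))/d$, while the largest bit error probability up to which they succeed on all the above channels is $(2+o(1))\ln\ln d/(d\ln d)$.
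\end{abstract}

\section{Introduction}

Linear Programming (LP) decoding, due to Feldman, Wainwright and Karger~\cite{Fel03,FWK05}, replaces the Maximum Likelihood (ML) search over a code by an optimization over a polytope. For LDPC codes, lower bounds on the noise it tolerates were proved in~\cite{FMS07,DDKW08,ADS12,HE11} and upper bounds in~\cite{VK06}. ML decoding and the density evolution of belief propagation~\cite{RU01} share a basic property: success on a degraded version of a channel implies success on the channel itself.

The LP excess lemma raises the corresponding question for LP decoding. Bazzi, Ghazi and Urbanke~\cite{BGU14} showed that the LP decoder succeeds with a positive margin on a Binary Symmetric Channel (BSC) if it succeeds on {\em one noisier} BSC. Bazzi and Abou-Faycal~\cite{BAF15} carried the lemma over to Memoryless, Symmetric and LLR-Bounded (MSB) channels, which give the decoder quantized soft information. Their hypothesis is of a different kind, as it requires success on {\em all nearby} channels. Would one noisier channel have been enough? More generally, when is one MSB channel better than another for LP decoding?

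The closest earlier result we know of is by Feldman, Koetter and Vontobel~\cite{FKV05}. For regular expander codes on a Gaussian channel with low noise, they showed that the LP error probability decays exponentially after hard decisions or clipping, and that it does not with the true LLRs. They traced this to the unboundedness of the Gaussian LLRs. Here the LLRs are bounded, and the gaps we obtain are between error probability tending to $0$ and error probability tending to $1$.

In this paper we answer both questions for MSB channels with finitely many outputs. Sections~\ref{sc:ch} and~\ref{sc:lp} fix the setting. In Section~\ref{sc:comp} we characterize the pairs of channels for which success transfers for all LDPC codes, with punctured nodes allowed. In Section~\ref{sc:hard} we remove the puncturing when the reference channel is a BSC. It follows that one noisier channel is always enough if the given channel is a BSC with erasures, and in no other case. The counterexamples in these sections are built for the purpose. In Section~\ref{sc:reg} we show that soft information can also hurt random regular codes of large degrees, and we find the worst-case loss up to a factor $1+o(1)$.

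\subsection{Channel model}\label{sc:ch}

We use the notation of~\cite{BAF15}. A {\em finite MSB channel} is a triplet $ch=(\Sigma,p,*)$, where $\Sigma$ is a finite output alphabet, $*$ is an involution of $\Sigma$, and $p$ is a distribution on $\Sigma$ with full support. The output is $a$ with probability $p(a)$ on input $0$ and with probability $p(a^*)$ on input $1$. The Log-Likelihood Ratio (LLR) is
$$L(a)=\ln\frac{p(a)}{p(a^*)}.$$
We view $L$ as a random variable under $p$, and we write $L'$ for the LLR of a second channel $ch'$. Throughout, we exclude the channels of zero capacity, for which $L\equiv0$. Thus $\E L>0$, and $L$ takes both values $\pm\|L\|_\infty$. Since $\E e^{-L}=1$, Markov's inequality gives
\begin{equation}\label{eq:tail}
\bPr[L<-u]\le e^{-u}\qquad(u\ge0).
\end{equation}

A channel is {\em degraded} from $ch$ if it is obtained by applying a random map to the output of $ch$. The main example is the {\em hard decision}, which keeps the sign of $L$ and breaks ties by a fair coin. It turns $ch$ into the BSC whose crossover probability is the {\em bit error probability}
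$$\beta(ch):=\bPr[L<0]+\tfrac12\bPr[L=0].$$
We call $ch$ a {\em BSC with erasures} if all its nonzero LLRs have the same magnitude. This includes the BSC.

\begin{definition}[LP order]
We write $ch\succeq ch'$ if there exists $c>0$ such that
$$\E\min(cL',t)\le\E\min(L,t)\qquad\mbox{for all }t\in\R,$$
that is, if $L$ dominates a positive multiple of $L'$ in the increasing concave order~\cite{SS07}.
\end{definition}

{\bf Notations.} Vectors are in boldface, and inequalities between them are coordinate-wise. We write $\vx(S)=\sum_{i\in S}x_i$, $y^+=\max(y,0)$ and $y^-=\max(-y,0)$.

\subsection{LP decoding}\label{sc:lp}

An {\em LP-relaxation} of a linear code $Q\subset\F_2^n$ is a polytope $P$ with $Q\subset P\subset[0,1]^n$ which is invariant under $\vx\mapsto(|x_i-y_i|)_i$ for each $\mathbf y\in Q$. The LP decoder minimizes $\ip{\vx}{\vl}$ over $P$, where $\vl$ is the vector of received LLRs. By symmetry we may assume that the zero codeword is sent~\cite{Fel03}, so the $\gamma_i$ are independent copies of $L$. Ties count as failures. Hence the decoder {\em succeeds} iff $\ip{\vx}{\vl}>0$ for all nonzero $\vx\in P$. Multiplying $\vl$ by a positive constant has no effect.

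Tanner graphs have no multiple edges, and $N(\cdot)$ denotes neighborhoods. The LP decoder of a Tanner graph $G$ uses the fundamental polytope of~\cite{FWK05}. Its conic hull $K(G)$ consists of the {\em pseudocodewords}, namely the vectors $\vx\ge0$ such that
\begin{equation}\label{eq:cone}
x_i\le \vx(N(j)\setminus\{i\})\qquad\mbox{for each check $j$ and each $i\in N(j)$}
\end{equation}
(see, e.g.,~\cite{VK06}). In a {\em punctured} Tanner graph, some variable nodes are not transmitted and have LLR zero. The code and the polytope are then projected on the transmitted coordinates, which again gives an LP-relaxation. The {\em mass} $|\vx|$ is the sum of $\vx$ over the transmitted nodes. With or without puncturing, the decoder succeeds iff $\ip{\vx}{\vl}>0$ for all $\vx\in K(G)$ of positive mass. Graphs are unpunctured unless we say otherwise.

An {\em LDPC family} is an infinite sequence of Tanner graphs with bounded degrees and growing block lengths. It is {\em asymptotically good} if the dimension and the minimum distance of its codes are linear in the number of variable nodes. ``With high probability'' means with probability tending to $1$ along the family.

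\begin{definition}[Expander family]
Let $d_v<d$. A {\em $(d_v,d)$-expander family} is an LDPC family $\{G_n\}$ in which $G_n$ has $n$ variable nodes, all of degree $d_v$, and all checks have degree $d$. Moreover, $|N(S)|\ge\frac34d_v|S|$ for each set $S$ of at most $n/d^2$ variable nodes, and only $o(n)$ variable nodes lie on $4$-cycles.
\end{definition}

If $d$ is large and $16\le d_v<d$, a uniformly random $(d_v,d)$-regular graph has these properties with high probability. We recall the standard reason. In the configuration model, expose one by one the edges of a set of $s\le n/d^2$ variable nodes. Each edge hits a previously hit check with probability at most $sd/n$. Hence expansion fails with probability at most
$$\sum_{1\le s\le n/d^2}\Bigl(\frac{en}{s}\Bigr)^s2^{sd_v}\Bigl(\frac{sd}{n}\Bigr)^{sd_v/4}\le\sum_{1\le s\le n/d^2}\Bigl(\frac{16sd}{n}\Bigr)^s=o(1).$$
The expected number of $4$-cycles is $O(1)$, and the probability of having no multiple edges is bounded away from zero.

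We need a quantitative form of the fact that expanders are {\em asymptotically strong}~\cite[Theorem 1.3]{BA15}, meaning that small sets carry little of the mass of a pseudocodeword. The proof uses the collision count of Berinde {\em et al.}~\cite{BGIKS08}.

\begin{lemma}\label{lem:spread}
Let $G_n$ belong to a $(d_v,d)$-expander family, let $\vx\in K(G_n)$ and let $0<s\le1$. If $|S|\le sn$, then $\vx(S)\le4s^{1/(3\ln d)}|\vx|$.
\end{lemma}

\begin{proof}
Let $U=N(N(S))$, so that $|U|\le d^2|S|$, and suppose that $|U|\le n/d^2$. List $U$ in decreasing order of $x_i$. Give each edge $(i,j)$ with $i\in U$ the weight $x_i$, and call it a {\em collision} if $j$ has an earlier neighbor in the list. By expansion, the first $m$ nodes have at most $d_vm/4$ collisions, for each $m$. Summing by parts, the collisions have total weight at most $d_v\vx(U)/4$.

A check in $N(S)$ has all its neighbors in $U$, and exactly one of its edges is not a collision. By~(\ref{eq:cone}), this edge weighs at most as much as the others together. Hence
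$$d_v\vx(S)\le\sum_{j\in N(S)}\vx(N(j))\le\tfrac12d_v\vx(U).$$
The step can be repeated $h$ times provided that $d^{2h}s\le d^{-2}$, giving $\vx(S)\le2^{-h}|\vx|$. Take $h=\lfloor\ln(1/s)/(2\ln d)\rfloor-1$, noting that the last inequality is trivial if $h\le0$.
\end{proof}

\section{LP comparison theorem}\label{sc:comp}

We first recall the two forms of the LP excess lemma. Success {\em with excess $\xi$} means success after $\xi$ is subtracted from every LLR. An {\em $\alpha$-distortion} of $(\Sigma,p,*)$ is a channel $(\Sigma,p',*)$ with $\|p-p'\|_1\le\alpha$.

\begin{lemma}[\cite{BGU14,BAF15}]\label{lem:excess}
{\em (LP excess lemma)} Let $ch$ be a finite MSB channel. A family of LP-relaxations succeeds on $ch$ with some excess $\xi>0$, with high probability, in each of the following cases.
\begin{itemize}
\item[a)] $ch$ is the $\beta$-BSC, and the family succeeds with high probability on the $\beta'$-BSC for some $\beta<\beta'<1/2$.
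\item[b)] For some $\alpha>0$, the family succeeds with high probability on every $\alpha$-distortion of $ch$.
\end{itemize}
\end{lemma}

Our main result says what can be inferred from success on a single channel. It is an analogue for LP decoding of Blackwell's comparison of experiments~\cite{Bla53}.

\begin{theorem}\label{th:comp}
{\em (LP comparison theorem)} For finite MSB channels $ch$ and $ch'$, the following are equivalent.
\begin{itemize}
\item[i)] $ch\succeq ch'$.
\item[ii)] There is a constant $C$ such that, for every LP-relaxation of every linear code, the error probability on $ch$ is at most $C$ times the error probability on $ch'$.
\item[iii)] Every LDPC family, punctured or not, whose LP decoder succeeds with high probability on $ch'$ also succeeds with high probability on $ch$.
\end{itemize}
If $ch\not\succeq ch'$, there is an asymptotically good punctured LDPC family whose LP decoder succeeds with high probability on $ch'$ and fails with high probability on $ch$.
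\end{theorem}

The proof that (i) implies (ii) combines a coupling of the two channels with convexity, as in~\cite{BGU14,BAF15}. We use the fourth moment method~\cite{Ber97} so that no slack is needed. The main work is in the converse. We construct Tanner graphs on which the LP evaluates the test functions $\E\min(L,t)$, each level of the graph supplying the value of $t$ to the next. When $ch\not\succeq ch'$, every level lowers the ratio of the LP values on the two channels by a fixed amount, until the value on $ch$ is negative. The following lemma turns such finite graphs into a family.

\begin{lemma}\label{lem:prod}
Let $\{H_k\}$ be an infinite sequence of Tanner graphs, possibly punctured, with nonzero codes. Assume that there are constants $\xi,\eta,W>0$ such that:
\begin{itemize}
\item[A)] On $ch'$, with probability tending to $1$ as $k\to\infty$, we have $\ip{\vx}{\vl}\ge\xi|\vx|$ for all $\vx\in K(H_k)$.
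\item[B)] For each large $k$, there are $\bar\vz\in K(H_k)$ with $|\bar\vz|\le W$ and a map $\vl\mapsto\vz(\vl)\in K(H_k)$ with $\vz(\vl)\le\bar\vz$, such that $\E\ip{\vz(\vl)}{\vl}\le-\eta$ on $ch$.
\end{itemize}
Then there is an asymptotically good LDPC family, punctured only if the $H_k$ are, whose LP decoder succeeds with high probability on $ch'$ and fails with high probability on $ch$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:comp}]
Clearly (ii) implies (iii). We prove that (i) implies (ii), and then the last assertion, which shows that (iii) implies (i).

Assume (i). Strassen's theorem~\cite{Str65} (see also~\cite[Section 4.A]{SS07}) states that integrable random variables with $\E\min(Y,t)\le\E\min(X,t)$ for all $t$ can be coupled so that $\E[Y|X]\le X$. Apply it to $X=L$ and $Y=cL'$, and let $(\gamma_i,c\gamma_i')$ be independent copies of the coupled pair. Put $D_i=c\gamma'_i-\E[c\gamma'_i|\gamma_i]$. Since the alphabets are finite, there is a $\kappa\ge3$, depending only on the channels, such that $\E[D_i^4|\gamma_i]\le\kappa\,\E[D_i^2|\gamma_i]^2$.

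Condition on a vector $\vl$ on which the decoder fails, and fix a nonzero $\vx\in P$ with $\ip{\vx}{\vl}\le0$. Since $\vx\ge0$,
$$\ip{\vx}{c\vl'}\le S:=\sum_ix_iD_i .$$
The $D_i$ are conditionally independent and centered, so $\E S=0$ and $\E S^4\le\kappa(\E S^2)^2$. If $S$ is not identically zero, the H\"older and Cauchy--Schwarz inequalities give
$$\frac{\E S^2}{\kappa}\le\frac{(\E S^2)^3}{\E S^4}\le(\E|S|)^2=4(\E S^-)^2\le4\,\E S^2\cdot\bPr[S<0].$$
In either case $S\le0$ with probability at least $1/(4\kappa)$, and then the decoder fails on $\vl'$. This proves (ii) with $C=4\kappa$.

From now on assume that $ch\not\succeq ch'$. Let $X=L$ and $Y=L'/\|L'\|_\infty$. Condition (A) is unaffected by this rescaling, apart from the value of $\xi$, so we treat $Y$ as the LLR of $ch'$.

\medskip\noindent{\em Step 1: a recursion which separates the channels.}
For $r\ge0$, let
$$g_r(t)=r\,\E\min(Y,t)-\E\min(X,rt),\qquad\Delta(r)=\max_{|t|\le1}g_r(t).$$
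We have $\Delta(0)=\E X^->0$. If $r>0$, then $g_r(t)>0$ for some real $t$, because $ch\not\succeq ch'$. Since $|Y|\le1$, the function $g_r$ is nonincreasing on $[1,\infty)$. On $(-\infty,-1]$ it equals $\E(rt-X)^+$ and is nondecreasing. Hence $\Delta(r)>0$. By continuity, $\Delta\ge\Delta_0>0$ on $[0,r_0]$, where $r_0=\E X/\E Y$.

Given positive parameters $a_j,b_j$ and a bounded random variable $Z$, define
\begin{equation}\label{eq:rec}
u_0(Z)=\E Z,\qquad u_j(Z)=\E\min\bigl(Z+a_ju_{j-1}(Z),\;b_ju_{j-1}(Z)\bigr).
\end{equation}
We choose the parameters one level at a time. Suppose that $u_{j-1}(Y)>0$ and that $r=u_{j-1}(X)/u_{j-1}(Y)$ lies in $[0,r_0]$, as is the case for $j=1$. Let $t\in[-1,1]$ attain $\Delta(r)$, and set
$$a_j=\frac{2}{u_{j-1}(Y)},\qquad b_j=\frac{2+t}{u_{j-1}(Y)}.$$
Then
$$u_j(Y)=2+\E\min(Y,t)\in[1,3],\qquad u_j(X)=2r+\E\min(X,rt)=r\,u_j(Y)-\Delta(r).$$
Thus the ratio drops by at least $\Delta_0/3$, and it becomes negative at some finite level $J\ge1$. The quantities in~(\ref{eq:rec}) are continuous in the parameters and under shifts of $Z$. We can therefore perturb the $a_j,b_j$ to ratios of odd positive integers, and find $\xi>0$, so that
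\begin{equation}\label{eq:sep}
u_J(X)<0\qquad\mbox{and}\qquad a_ju_{j-1}(Y-\xi)>1+\xi\quad(1\le j\le J).
\end{equation}

\medskip\noindent{\em Step 2: the graphs.}
Let $k$ range over the infinitely many integers for which all the $k/a_j$ and $k/b_j$ are odd integers greater than $1$. For odd $m\ge3$, an {\em $m$-link} from a node $v$ to a node $v'$ consists of $m$ new punctured nodes, each joined to $v'$ by a check of degree $2$, and of one check on $v$ and the $m$ new nodes. In a pseudocodeword the new nodes equal $x_{v'}$, and~(\ref{eq:cone}) reduces to $x_v\le mx_{v'}$. In a codeword the link imposes $x_v=x_{v'}$.

We define graphs $T_0,\ldots,T_J$, each with a punctured root. In $T_0$, the root is joined to each of $k$ transmitted nodes by a check of degree $2$. For $j\ge1$, the root $\rho$ of $T_j$ carries $k$ disjoint {\em branches}, each consisting of:
\begin{itemize}
\item a transmitted node $v$, a punctured node $\bar v$, and a check on $\{\rho,v,\bar v\}$;
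\item two copies $T'$ and $T''$ of $T_{j-1}$, with roots $\rho'$ and $\rho''$;
\item a $(k/a_j)$-link from $v$ to $\rho'$ and a $(k/b_j)$-link from $\bar v$ to $\rho''$.
\end{itemize}
Let $H_k=T_J$. By induction $T_j$ has a codeword with root value $1$, obtained by setting $v=\rho'=1$ and $\bar v=\rho''=0$ in every branch. Hence the code of $H_k$ is nonzero.

Given $\vl$, define the {\em price} of each copy of $T_0,\ldots,T_J$ in the construction by
$$R(T_0)=\frac1k\sum_v\gamma_v,\qquad R(T_j)=\frac1k\sum_{\rm branches}\min\bigl(\gamma_v+a_jR(T'),\;b_jR(T'')\bigr).$$
Suppose that the transmitted entries of $\vl$ are independent copies of a bounded $Z$. Each price is then an average of $k$ independent terms, bounded uniformly in $k$. By Hoeffding's inequality, it deviates from its mean by a fixed amount with probability $e^{-\Omega(k)}$. By induction and bounded convergence, $\E R(T_j)\to u_j(Z)$. There are $O(k^J)$ copies in all. Hence, for each fixed $\eps>0$, with probability tending to $1$,
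\begin{equation}\label{eq:conc}
\mbox{for all $j$, every copy of $T_j$ has price within $\eps$ of $u_j(Z)$.}
\end{equation}

\medskip\noindent{\em Step 3: condition (A).}
Let the entries of $\vl$ be distributed as $Y-\xi$. We must show that, with probability tending to $1$, we have $\ip{\vx}{\vl}\ge0$ on $K(H_k)$. By~(\ref{eq:sep}) and~(\ref{eq:conc}), we may assume that $R(T')$, $R(T'')$ and $\gamma_v+a_jR(T')$ are positive in every branch at every level.

We claim that a copy $T$ with root $\rho$ contributes at least $kR(T)x_\rho$ to $\ip{\vx}{\vl}$. For $T_0$ this is an equality. For $j\ge1$, the links give $kx_{\rho'}\ge a_jx_v$ and $kx_{\rho''}\ge b_jx_{\bar v}$, and the check of degree $3$ gives $x_v+x_{\bar v}\ge x_\rho$. By induction, a branch contributes at least
\begin{align*}
\gamma_vx_v+kR(T')x_{\rho'}+kR(T'')x_{\rho''}&\ge\bigl(\gamma_v+a_jR(T')\bigr)x_v+b_jR(T'')x_{\bar v}\\
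&\ge\min\bigl(\gamma_v+a_jR(T'),\,b_jR(T'')\bigr)x_\rho .
\end{align*}
Summing over the branches proves the claim. Since $R(T_J)>0$, condition (A) follows.

\medskip\noindent{\em Step 4: condition (B).}
We define $\vz(\vl)$ from the top down, starting with the value $1/k$ at the root of $T_J$. In each branch, give the value of $\rho$ to $v$ if the first term attains the minimum in the price, and to $\bar v$ otherwise. The other node gets $0$. Then set $z_{\rho'}=a_jz_v/k$ and $z_{\rho''}=b_jz_{\bar v}/k$, and continue. Nodes joined by a check of degree $2$ get equal values. Define $\bar\vz$ in the same way, except that both $v$ and $\bar v$ get the value of $\rho$.

Both vectors satisfy~(\ref{eq:cone}), and $\vz(\vl)\le\bar\vz$. By induction, a copy $T$ of $T_j$ with root $\rho$ contributes exactly $kz_\rho R(T)$ to $\ip{\vz(\vl)}{\vl}$. It contributes $k\bar z_\rho W_j$ to $|\bar\vz|$, where $W_0=1$ and $W_j=1+(a_j+b_j)W_{j-1}$. Thus $|\bar\vz|=W_J$ does not depend on $k$, and on $ch$
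$$\E\ip{\vz(\vl)}{\vl}=\E R(T_J)\longrightarrow u_J(X)<0 .$$
This is condition (B), and Lemma~\ref{lem:prod} gives the required family.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prod}]
The order of the choices matters. First fix a large $d$ with $W\|L\|_\infty/(d-2)<\eta$, and a $(16,d)$-expander family $\{O_m\}$. Next fix $s\in(0,1)$ with
$$4s^{1/(3\ln d)}<\frac{\xi}{\xi+\|L'\|_\infty}.$$
Finally fix $k$ so large that (B) holds and the event in (A) has probability greater than $1-s$.

Take $m$ disjoint copies of $H_k$, which we call {\em rows}. For each transmitted node of $H_k$, impose the checks of $O_m$ on the {\em column} formed by its $m$ copies. The degrees are bounded as $m\to\infty$, and the code is the tensor product of the codes of $H_k$ and $O_m$. The code of $O_m$ has dimension at least $(1-16/d)m$. Its distance exceeds $sm$, by Lemma~\ref{lem:spread} applied to the support of a codeword. So the family is asymptotically good.

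On $ch'$, with high probability at most $sm$ rows violate the inequality in (A). Let $\vx$ be a pseudocodeword of positive mass. The vector of its row masses is the sum of its columns, so it lies in $K(O_m)$. By Lemma~\ref{lem:spread},
$$\ip{\vx}{\vl}\ge\xi|\vx|-(\xi+\|L'\|_\infty)\cdot4s^{1/(3\ln d)}|\vx|>0 .$$

On $ch$, put the vector $\vz(\vl^h)+\bar\vz/(d-2)$ in row $h$, where $\vl^h$ is the LLR vector of that row. Each row is in $K(H_k)$. The entries in the column of $v$ lie between $\bar z_v/(d-2)$ and $(d-1)\bar z_v/(d-2)$, so the column checks also satisfy~(\ref{eq:cone}). The costs of the rows are independent and identically distributed, with mean at most $-\eta+W\|L\|_\infty/(d-2)<0$. Hence the total cost is negative with high probability.
\end{proof}

\begin{remark}
\begin{itemize}
\item[I)] The degrees and the rate of the family depend on the two channels. The rate may be very small, and the graphs have many short cycles.
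\item[II)] We do not know the exact condition for transfer among unpunctured families when both channels are arbitrary. The case in which $ch'$ is a BSC is settled below.
\end{itemize}
\end{remark}

\subsection{Hard decisions}\label{sc:hard}

When $ch'$ is a BSC, the LP order depends on a single parameter of $ch$, and a simpler graph suffices.

\begin{theorem}\label{th:bsc}
Let $ch$ be a finite MSB channel and let $0<\beta<1/2$. Then $ch\succeq\beta\mbox{-BSC}$ if and only if
\begin{equation}\label{eq:bsc}
\E L\ge(1-2\beta)\|L\|_\infty .
\end{equation}
If~(\ref{eq:bsc}) does not hold, there is an asymptotically good {\em unpunctured} LDPC family whose LP decoder succeeds with high probability on the $\beta$-BSC and fails with high probability on $ch$.
\end{theorem}

\begin{proof}
Let $M=\|L\|_\infty$. Assume~(\ref{eq:bsc}), and choose $c$ so that $cL'=\pm M$. Let $\ell$ be the affine function which agrees with $\min(\cdot,t)$ at $\pm M$. It is nondecreasing and lies below $\min(\cdot,t)$ on $[-M,M]$. Hence
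$$\E\min(L,t)\ge\ell(\E L)\ge\ell\bigl((1-2\beta)M\bigr)=\E\min(cL',t).$$

If~(\ref{eq:bsc}) does not hold, choose $\omega$ with $1/(1-2\beta)<\omega<M/\E L$. For odd $k\ge3$, let $H_k$ consist of $m=\lceil\omega k\rceil$ nodes joined in a path by checks of degree $2$, one more node $v$, and one check on $v$ and $k$ of the path nodes. Its code contains the all-ones word. Its pseudocodewords have a common value $y\ge0$ on the path, and $0\le x_v\le ky$.

For (A), scale the LLRs of the BSC to $\pm1$ and choose $\xi>0$ with $\omega(1-2\beta-2\xi)\ge1+\xi$. With probability tending to $1$, the LLRs on the path add up to at least $(1-2\beta-\xi)m$. Then
$$\ip{\vx}{\vl}-\xi|\vx|\ge(1-2\beta-2\xi)my-(1+\xi)ky\ge0 .$$
For (B), let $\bar\vz$ equal $1$ at $v$ and $1/k$ on the path, so that $|\bar\vz|\le\omega+2$. Let $\vz(\vl)=\bar\vz$ if $\gamma_v=-M$, and $\vz(\vl)=0$ otherwise. On $ch$,
$$\E\ip{\vz(\vl)}{\vl}\longrightarrow\bPr[L=-M]\,(\omega\,\E L-M)<0 .$$
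Lemma~\ref{lem:prod} gives the family, and Theorem~\ref{th:comp} then shows that $ch\not\succeq\beta\mbox{-BSC}$.
\end{proof}

\begin{corollary}\label{cor:hard}
Let $ch$ be a finite MSB channel.
\begin{itemize}
\item[a)] If $ch$ is a BSC with erasures, then $ch\succeq ch'$ for every finite MSB channel $ch'$ degraded from $ch$.
\item[b)] Otherwise, there is an asymptotically good unpunctured LDPC family whose LP decoder fails with high probability on $ch$, but succeeds with high probability from the hard decisions of $ch$, and even on a strictly noisier BSC.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Let $\Pi(b|a)$ be the degrading map. The map $\Pi(b^*|a^*)$ also degrades $ch$ to $ch'$, so after averaging we may assume that the two are equal. Then $\E[L'|a^*]=-\E[L'|a]$. Since $p(a^*)=e^{-L(a)}p(a)$, it follows that $\E[L'|L]$ is an odd function of $L$. An odd function on $\{0,\pm\|L\|_\infty\}$ is linear. Hence $\E[cL'|L]=L$ for $c=\E L/\E L'$, and Jensen's inequality gives $ch\succeq ch'$.

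(b) The positive LLRs are not all equal, so
$$\E L=\sum_{a:L(a)>0}\bigl(p(a)-p(a^*)\bigr)L(a)<\|L\|_\infty\sum_{a:L(a)>0}\bigl(p(a)-p(a^*)\bigr)=\bigl(1-2\beta(ch)\bigr)\|L\|_\infty .$$
Thus~(\ref{eq:bsc}) fails for some $\beta\in(\beta(ch),1/2)$. The family given by Theorem~\ref{th:bsc} succeeds on the $\beta$-BSC. By (a) and Theorem~\ref{th:comp}, it also succeeds on the $\beta(ch)$-BSC.
\end{proof}

In particular, the hypothesis of Lemma~\ref{lem:excess}(b) cannot be replaced by success on one strictly degraded channel, even if no excess is asked for. Part (b) of the corollary applies to the Gaussian channel at any noise level, quantized symmetrically into four or more intervals.

The gap between the two channels can be extreme. Take a good BSC which, with a tiny probability and with the receiver's knowledge, is replaced by a much better one. This makes $\E L/\|L\|_\infty$ as small as we wish. So for each $\eps>0$, some LDPC family is LP decodable on a BSC of capacity below $\eps$ and is not LP decodable on a channel of capacity above $1-\eps$.

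\section{The case of regular LDPC codes}\label{sc:reg}

Vontobel and Koetter~\cite[Theorem 6]{VK06} showed that the LP decoder of a regular family of check degree $d$ can succeed with high probability only if $\E L^+\ge(d-1)\E L^-$. On the $\beta$-BSC this means $\beta\le1/d$. We show that for expanders of large degrees their BSC bound is asymptotically tight, and that the worst soft information lowers the threshold by a factor of order $\ln d/\ln\ln d$. Throughout this section,
$$\Lambda=\ln d,\qquad\lambda=\ln\ln d+\ln\ln d_v .$$
The degrees are fixed while the block length tends to infinity. The symbols $o(1)$ and $\sim$ refer to the subsequent limit $d\to\infty$, uniformly in $d_v$.

\begin{theorem}\label{th:reg}
For each $\eps\in(0,1)$ there is a $d_0$ such that the following holds. Let $d\ge d_0$ and $(\ln d)^{25}\le d_v<d$, and let $\G$ be a $(d_v,d)$-expander family. Then the LP decoder of $\G$:
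\begin{itemize}
\item[a)] succeeds with high probability on the $\beta$-BSC, for each $0<\beta\le(1-\eps)/d$;
\item[b)] succeeds with high probability on each finite MSB channel with $\beta(ch)\le(1-\eps)\dfrac{\lambda}{d\ln d}$;
\item[c)] fails with high probability on some MSB channel with four outputs and $\beta(ch)\le(1+\eps)\dfrac{\lambda}{d\ln d}$.
\end{itemize}
If moreover $\ln d_v\le(\ln d)^{1/3}$, then there is a binary-input Gaussian channel on which the decoder:
\begin{itemize}
\item[d)] succeeds with high probability when the output is quantized to its sign, and fails with high probability when it is quantized to its sign and one suitably chosen magnitude bit.
\end{itemize}
\end{theorem}

In (c) and (d) the decoder is given the exact LLRs of the four-output channel, so the failure is not caused by a mismatch. For a fixed design rate $1-d_v/d$ we have $\lambda\sim2\ln\ln d$, which gives the thresholds stated in the abstract.

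The theorem follows from two nearly matching criteria. Both compare $d\,\E L^-$ with a {\em low quantile} $t$ of $L$, at a level of about $(\ln d_v)/d$. The bound of~\cite{VK06} compares it with the mean $\E L^+$, and does not detect the failures in (c) and (d). Soft information can hurt because it assigns small LLRs to a few correct bits. This lowers the quantile, while the errors keep their large LLRs.

\begin{lemma}\label{lem:succ}
For each $\eps\in(0,1)$ and all sufficiently large $d$, the following holds. Let $\G$ be a $(d_v,d)$-expander family with $d_v\ge\Lambda^{25}$, and let $ch$ be a finite MSB channel. If for some $t\ge1$
$$\bPr[L<t]\le\frac{\ln d_v}{10d}\qquad\mbox{and}\qquad d\,\E L^-\le(1-\eps)t,$$
then the LP decoder of $\G$ succeeds on $ch$ with high probability.
\end{lemma}

\begin{lemma}\label{lem:fail}
Let $\G$ be any $(d_v,d)$-regular LDPC family and let $ch$ be a finite MSB channel. Let $t\ge0$ and $0<\delta\le1/2$, and assume that $\nu:=d\,\bPr[L\le t]\ge2/\delta$. If
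\begin{equation}\label{eq:fail}
d\,\E L^->\frac{t}{1-\delta}+2d_v\|L\|_\infty e^{-\delta^2\nu/8},
\end{equation}
then the LP decoder of $\G$ fails on $ch$ with high probability.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:reg}]
(a) Take $t=\ln\frac{1-\beta}{\beta}$ in Lemma~\ref{lem:succ}. Then $\bPr[L<t]=\beta\le1/d$ and $d\,\E L^-=d\beta t\le(1-\eps)t$.

\medskip
(b) Let $\beta_0=(1-\eps)\lambda/(d\Lambda)$ and $t=(1-\eps/2)\lambda$. An output with $0<L(a)<t$ has $p(a)\le e^tp(a^*)$. Since $e^\lambda=\Lambda\ln d_v$,
$$\bPr[L<t]\le(1+e^t)\beta(ch)\le2\lambda e^{-\eps\lambda/2}\,\frac{\ln d_v}{d}=o(1)\,\frac{\ln d_v}{d}.$$
By~(\ref{eq:tail}),
$$d\,\E L^-\le d\int_0^\infty\min(\beta_0,e^{-u})\,du=d\beta_0\Bigl(1+\ln\frac1{\beta_0}\Bigr)\sim(1-\eps)\lambda .$$
For large $d$ this is at most $(1-\eps/4)t$, and Lemma~\ref{lem:succ} applies with $\eps/4$ in place of $\eps$.

\medskip
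(c) Let
$$\theta=\frac{\lambda\ln d_v}{d},\qquad t=\lambda+\ln\lambda,\qquad q=\frac{(1+\eps/2)\lambda}{d\Lambda}.$$
With probability $\theta$ the channel acts as the BSC whose LLRs are $\pm t$, and otherwise it acts as the $q$-BSC. The output shows which of the two was used. For large $d$,
$$\beta(ch)\le q+\theta e^{-t}=q+\frac1{d\Lambda}\le\frac{(1+\eps)\lambda}{d\Lambda}.$$
We have $\|L\|_\infty=\ln\frac{1-q}{q}\sim\Lambda$, and so
$$d\,\E L^-\ge d(1-\theta)q\|L\|_\infty\sim(1+\eps/2)\lambda .$$
Apply Lemma~\ref{lem:fail} with $\delta=\eps/4$, noting that $\nu\ge\lambda\ln d_v$. The first term on the right of~(\ref{eq:fail}) is at most $(1+\eps/3+o(1))\lambda$. Since $\|L\|_\infty\le d_v$, the second is at most $2d_v^{\,2-\delta^2\lambda/8}=o(1)$. Hence~(\ref{eq:fail}) holds.

\medskip
(d) Let $\Psi$ be the upper tail of the standard Gaussian distribution, and let $\nu=\sqrt\Lambda$. Define $y$ and $h$ by $\Psi(y)=1/(2d)$ and $\Psi(y-h)=\nu/d$. Consider the Gaussian channel with inputs $\pm1$ and noise of standard deviation $1/y$. Its sign is the output of the $\frac1{2d}$-BSC, on which the decoder succeeds by (a) with $\eps=1/2$.

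Now quantize at $0$ and $\pm h/y$. With $q=\Psi(y+h)$, the four outputs have probabilities
$$q,\qquad\frac1{2d}-q,\qquad\frac{\nu}{d}-\frac1{2d},\qquad1-\frac\nu d .$$
We use $\Psi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$ as $u\to\infty$. It gives $y\sim y-h\sim\sqrt{2\Lambda}$ and $e^{h(y-h/2)}\sim2\nu$, so $h\to0$. Therefore $\Psi(y+h)\Psi(y-h)\sim\Psi(y)^2$, that is, $q\sim1/(4\nu d)$. The outer LLRs have magnitude $\|L\|_\infty\sim\Lambda$, and the inner ones have magnitude $t=\ln(2\nu)+o(1)$. Thus $d\,\bPr[L\le t]=\nu$ and
$$d\,\E L^-\ge dq\|L\|_\infty\sim\sqrt\Lambda/4 .$$
With $\delta=1/2$, the right side of~(\ref{eq:fail}) is $2t+O(d_v\Lambda e^{-\sqrt\Lambda/32})=O(\ln\Lambda)$. So Lemma~\ref{lem:fail} applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:succ}]
We construct a hyperflow~\cite{FMS07,DDKW08} which leaves a positive excess at almost all variable nodes. As in~\cite{BA15,BAF15}, this excess then pays for the remaining nodes through asymptotic strength.

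Call a variable node {\em weak} if $\gamma_i<t$ and {\em strong} otherwise. Let
$$\theta=\bPr[L<t],\qquad\pi=(1-\theta)^{d-1}\ge e^{-2\theta d}\ge d_v^{-1/5},\qquad A=\Lambda^3,\qquad\xi=\Lambda^{-2}.$$
The {\em demand} of a weak node is $D_i=\min(\gamma_i^-,A)+\xi\le2A$. For a strong node, $D_i=0$. If a check $j$ has exactly one weak neighbor $i$, set
$$w(i,j)=-\frac{D_i}{\pi d_v},\qquad w(i',j)=\frac{D_i}{\pi d_v}\quad\mbox{for }i'\in N(j)\setminus\{i\}.$$
On the edges of all other checks, set $w=0$. Let $F_i=\sum_{j\in N(i)}w(i,j)$. By~(\ref{eq:cone}),
\begin{equation}\label{eq:dual}
\ip{\vx}{\vF}\ge0\qquad\mbox{for all }\vx\in K(G_n).
\end{equation}

We estimate $F_i$ given $\gamma_i$. If $i$ is weak, each of its checks has no other weak neighbor with probability $\pi$, so $\E[F_i|\gamma_i]=-D_i$. If $i$ is strong, then for large $d$
$$\E[F_i|\gamma_i]=\frac{(d-1)(1-\theta)^{d-2}\,\E D_1}{\pi}\le\frac{d\,\E L^-+d\theta\xi}{1-\theta}\le\frac{(1-\eps)t+1/\Lambda}{1-\theta}\le t-\xi,$$
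where we used $t\ge1$ and $\theta\le\Lambda/d$.

Suppose that $i$ lies on no $4$-cycle. Given $\gamma_i$, the $d_v$ terms of $F_i$ are independent, and each lies in an interval of length $2A/(\pi d_v)$. By Hoeffding's inequality and $d_v\ge\Lambda^{25}$,
$$\bPr\bigl[F_i>\E[F_i|\gamma_i]+\xi/2\bigr]\le\exp\Bigl(-\frac{\xi^2\pi^2d_v}{8A^2}\Bigr)\le\exp\Bigl(-\frac{d_v^{3/5}}{8\Lambda^{10}}\Bigr)\le e^{-A}.$$
Define
$$B=\{i:F_i>\E[F_i|\gamma_i]+\xi/2\},\qquad B_h=\{i:\gamma_i<-A-h\}\quad(h=0,1,2,\ldots).$$
Each event $i\in B$ is independent of all but a bounded number of the others, and only $o(n)$ nodes lie on $4$-cycles. By Chebyshev's inequality, $|B|\le2e^{-A}n$ with high probability. The sets $B_h$ with $h\ge\|L\|_\infty$ are empty. So by~(\ref{eq:tail}), with high probability $|B_h|\le2e^{-A-h}n$ for all $h$. Assume that these bounds hold.

If $i\notin B$, the two estimates of the conditional mean give
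$$\gamma_i-F_i\ge\xi/2-(\gamma_i^--A)^+ ,$$
whether $i$ is weak or strong. If $i\in B$, the same inequality holds with $d$ subtracted from the right side. This is because $\gamma_i\ge-A-(\gamma_i^--A)^+$ and $F_i\le2A/\pi\le2Ad^{1/5}$. Finally, $(\gamma_i^--A)^+$ is at most the number of sets $B_h$ which contain $i$. By~(\ref{eq:dual}) and Lemma~\ref{lem:spread}, every $\vx\in K(G_n)$ satisfies
\begin{align*}
\ip{\vx}{\vl}\ge\ip{\vx}{\vl-\vF}&\ge\frac\xi2|\vx|-d\,\vx(B)-\sum_{h\ge0}\vx(B_h)\\
&\ge\Bigl[\frac{1}{2\Lambda^2}-8e^{-\Lambda^2/3}\Bigl(d+\sum_{h\ge0}e^{-h/(3\Lambda)}\Bigr)\Bigr]|\vx| .
\end{align*}
The sum over $h$ is at most $1+3\Lambda$, and $d=e^\Lambda$. Hence the bracket is positive for large $d$, and the decoder succeeds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fail}]
We refine the pseudocodeword of~\cite{VK06}, which equals $1$ on the errors and $1/(d-1)$ elsewhere. Ours places the second part of the mass on nodes of small LLR wherever it can.

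Let $m=(1-\delta)\nu\ge2$. Call a check {\em poor} if fewer than $m+1$ of its neighbors have $\gamma_i\le t$. Since $m+1\le(1-\delta/2)\nu$, the Chernoff bound shows that a check is poor with probability at most $e^{-\delta^2\nu/8}$. Let
$$x_i=\max\Bigl\{1[\gamma_i<0],\ \frac{1[\gamma_i\le t]}{m},\ \frac{1[i\mbox{ is adjacent to a poor check}]}{d-1}\Bigr\}\in[0,1].$$
In a poor check, any $d-1$ neighbors have total value at least $1$. In any other check, any $d-1$ neighbors include at least $m$ nodes of value at least $1/m$. Hence $\vx$ satisfies~(\ref{eq:cone}). For each $i$, by~(\ref{eq:fail}),
$$\E[x_i\gamma_i]\le-\E L^-+\frac{t\nu}{dm}+\frac{d_v\|L\|_\infty e^{-\delta^2\nu/8}}{d-1}<0 .$$
The terms $x_i\gamma_i$ are bounded, and each is independent of all but a bounded number of the others. By Chebyshev's inequality, $\ip{\vx}{\vl}<0$ with high probability.
\end{proof}

Note that the degrees required by Theorem~\ref{th:reg} are very large, and we have not tried to optimize them. The proof does not decide whether LP decoding respects degradation for random regular codes of small degrees, such as $(3,6)$.

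\begin{thebibliography}{99}

\bibitem{Fel03}
J. Feldman. {\em Decoding error-correcting codes via linear programming.} PhD thesis, MIT, 2003.

\bibitem{FWK05}
J. Feldman, M.J. Wainwright, and D.R. Karger. Using linear programming to decode binary linear codes. {\em IEEE Trans. Inf. Theory}, vol. 51, no. 3, pp. 954--972, 2005.

\bibitem{FMS07}
J. Feldman, T. Malkin, R.A. Servedio, C. Stein, and M.J. Wainwright. LP decoding corrects a constant fraction of errors. {\em IEEE Trans. Inf. Theory}, vol. 53, no. 1, pp. 82--89, 2007.

\bibitem{DDKW08}
C. Daskalakis, A.G. Dimakis, R.M. Karp, and M.J. Wainwright. Probabilistic analysis of linear programming decoding. {\em IEEE Trans. Inf. Theory}, vol. 54, no. 8, pp. 3565--3578, 2008.

\bibitem{ADS12}
S. Arora, C. Daskalakis, and D. Steurer. Message-passing algorithms and improved LP decoding. {\em IEEE Trans. Inf. Theory}, vol. 58, no. 12, pp. 7260--7271, 2012.

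\bibitem{HE11}
N. Halabi and G. Even. LP decoding of regular LDPC codes in memoryless channels. {\em IEEE Trans. Inf. Theory}, vol. 57, no. 2, pp. 887--897, 2011.

\bibitem{VK06}
P.O. Vontobel and R. Koetter. Bounds on the threshold of linear programming decoding. In {\em Proc. IEEE Information Theory Workshop}, 2006. arXiv:cs/0602087.

\bibitem{RU01}
T.J. Richardson and R.L. Urbanke. The capacity of low-density parity-check codes under message-passing decoding. {\em IEEE Trans. Inf. Theory}, vol. 47, no. 2, pp. 599--618, 2001.

\bibitem{BGU14}
L. Bazzi, B. Ghazi, and R.L. Urbanke. Linear programming decoding of spatially coupled codes. {\em IEEE Trans. Inf. Theory}, vol. 60, no. 8, pp. 4677--4698, 2014.

\bibitem{BAF15}
L. Bazzi and I. Abou-Faycal. LP decoding excess over symmetric channels. {\em IEEE Communications Letters}, vol. 19, no. 9, 2015. arXiv:1507.03395.

\bibitem{FKV05}
J. Feldman, R. Koetter, and P.O. Vontobel. The benefit of thresholding in LP decoding of LDPC codes. In {\em Proc. IEEE International Symposium on Information Theory}, 2005. arXiv:cs/0508014.

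\bibitem{SS07}
M. Shaked and J.G. Shanthikumar. {\em Stochastic Orders.} Springer, 2007.

\bibitem{BA15}
L. Bazzi and H. Audah. Impact of redundant checks on the LP decoding thresholds of LDPC codes. {\em IEEE Trans. Inf. Theory}, vol. 61, no. 5, pp. 2240--2255, 2015.

\bibitem{BGIKS08}
R. Berinde, A.C. Gilbert, P. Indyk, H. Karloff, and M.J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In {\em Proc. 46th Allerton Conference}, 2008. arXiv:0804.4666.

\bibitem{Bla53}
D. Blackwell. Equivalent comparisons of experiments. {\em Ann. Math. Statist.}, vol. 24, no. 2, pp. 265--272, 1953.

\bibitem{Ber97}
B. Berger. The fourth moment method. {\em SIAM J. Comput.}, vol. 26, no. 4, pp. 1188--1207, 1997.

\bibitem{Str65}
V. Strassen. The existence of probability measures with given marginals. {\em Ann. Math. Statist.}, vol. 36, no. 2, pp. 423--439, 1965.

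\end{thebibliography}
\end{document}
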